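# Random-Order Guarantees for Error Compensation in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-compensated compression, as in GPTQ and SparseGPT, commits the $d$ columns of a layer one after another. We show that logarithmically many rounds of simultaneous commitments retain its rounding guarantees, when those guarantees are averaged over column orders.

For dithered rounding to an unclipped grid and fixed $\beta>0$, using $\lceil\beta\ln d\rceil$ rounds increases the expected loss by a factor of at most $\beta(e^{1/\beta}-1)+o(1)$. In the worst case, no linear feedback scheme chosen independently of the dither has a smaller factor. For decisions with bounded errors, including deterministic nearest rounding, we commit each remaining column with probability $\delta$ per round. The expected loss is then at most $1/(1-\delta-\delta\ln(1/\delta))$ times the order-averaged nearest-plane bound. Both upper bounds hold for every positive definite Hessian, whatever its condition number $\kappa$.

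For fixed $r$-of-$q$ pruning, we reorder the groups and perturb the Hessian by a spectral factor $1\pm\varepsilon$, so that the exact trajectory takes $O(\varepsilon^{-3}\log^3d\,\log 2\kappa)$ rounds in expectation. For square layers, fixed $\varepsilon$ and polynomial $\kappa$, this gives polylogarithmic arithmetic depth with work exponent $\omega$. The unperturbed problem is P-hard, and the average order cannot be replaced by the best order in our guarantees.

## 1 Introduction

Error compensation improves a compression decision by letting the uncommitted weights absorb its error. GPTQ [14] and SparseGPT [13] apply this idea one column at a time. Their cost has two sources: the arithmetic that moves the errors, and a chain of $d$ decisions in which each waits for its predecessors.

Li [21] settled the first source. A square layer can be processed exactly with the matrix-multiplication exponent $\omega$, and exact pruning admits no smaller exponent. That algorithm batches the updates but keeps the whole chain of decisions. As long as the prescribed trajectory must be reproduced, the chain is a real obstacle: we show that computing one mask bit is P-hard.

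The purpose of the procedure, however, is a small reconstruction error. We therefore ask how much of the chain is needed for the error guarantee. For the guarantee of a random column order, the answer is $\Theta(\log d)$ rounds. Under dithered rounding we determine the tradeoff between rounds and loss, including its constant.

**Notation.** Matrices are real, columns are indexed by $1,\dots,d$, and $d\ge2$. For the arrays $W,V,Q,Z,E$, a set subscript selects columns. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. The Hessian $H\succ0$ has condition number $\kappa$. For disjoint sets $B,S$, write
$$H[B\mid S]=H_{BB}-H_{BS}H_{SS}^{-1}H_{SB}.$$

### 1.1 The problem and the main results

**Definition 1.1 (Compensation in $T$ rounds).** The inputs are $W\in\mathbb R^{m\times d}$ and $H\succ0$. A *schedule* is an ordered partition $\mathcal B=(B_1,\dots,B_T)$ of the columns, with empty blocks allowed. Put $R_t=B_{t+1}\cup\dots\cup B_T$ and initialize $V=W$. Round $t$ has two steps.

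1. *Commit.* Choose all output columns $Q_{B_t}$ simultaneously, and set $Z_{B_t}=V_{B_t}-Q_{B_t}$.
2. *Compensate.* Apply the least-squares update
$$V_{R_t}\leftarrow V_{R_t}+Z_{B_t}H_{B_tR_t}H_{R_tR_t}^{-1}.\tag{1}$$

The *loss* is $\mathcal L=\operatorname{tr}\big((W-Q)H(W-Q)^\top\big)$.

With singleton blocks, (1) is the update of GPTQ and SparseGPT. Define the *pivot sum*
$$\Phi(H;\mathcal B)=\sum_t\sum_{j\in B_t}H[j\mid R_t],$$
and let $\Phi_T(H)$ be its minimum over $T$-round schedules. For a column order $\pi$, let $D_j^\pi=H[j\mid\text{columns after }j]$. Let $\bar D_j$ be its average over all orders, and put $\bar\Phi(H)=\sum_j\bar D_j$.

The pivots govern both standard guarantees for the sequential procedure [2, 5, 7].

* *Dithered rounding* sends entry $(i,j)$ to the nearest point of $u_{ij}+\Delta\mathbb Z$, where the offsets $u_{ij}$ are independent and uniform on $[0,\Delta)$. The same errors arise from a fixed grid when the weights are independent and uniform modulo $\Delta$. For any schedule, the expected loss is $m\Delta^2\Phi(H;\mathcal B)/12$ (Lemma 2.2).
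* If all decisions satisfy $|Z_{ij}|\le\eta_{ij}$, the order $\pi$ has the *nearest-plane bound* $\mathcal L\le\sum_{ij}\eta_{ij}^2D_j^\pi$.

For example, take $H=\mathbf 1\mathbf 1^\top+\gamma I$ and let $\gamma\to0$. One round has pivot sum $d$, while every sequential order has pivot sum $1$. A schedule with $T$ equal blocks has pivot sum $d/T$. The blocks must therefore shrink as the compensating columns run out.

**Theorem 1.2 (Logarithmically many rounds).**

*(i) Let $T\ge2$ and $\rho=d^{1/(T-1)}$. There is a distribution on $T$-round schedules, depending only on $d$ and $T$, such that every $H\succ0$ satisfies*
$$\mathbb E\,\Phi(H;\mathcal B)\le\frac{\rho-1}{\ln\rho}\,\bar\Phi(H).$$

*(ii) For every fixed $\beta>0$ and $T=\lceil\beta\ln d\rceil$,*
$$\lim_{d\to\infty}\ \sup_{H\succ0}\frac{\Phi_T(H)}{\bar\Phi(H)}=\beta\,(e^{1/\beta}-1).$$
*The resulting lower bound on the expected dithered loss also holds with arbitrary coefficients in (1). The schedule and coefficients may depend on $H$, but not on the offsets.*

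*(iii) Fix $0<\delta<1$ and numbers $\eta_{ij}\ge0$. In each round, let an arbitrary rule propose an output for every remaining entry, within $\eta_{ij}$ of its current value. Then commit each remaining column independently with probability $\delta$. For every $W$ and $H\succ0$,*
$$\mathbb E\,\mathcal L\le\frac{1}{1-\delta-\delta\ln(1/\delta)}\sum_{i,j}\eta_{ij}^2\bar D_j .$$
*More than $t$ rounds are needed with probability at most $d(1-\delta)^t$.*

At width $d=16384$, part (i) replaces $16384$ rounds by $64$, at a cost below $9\%$ in expected dithered loss relative to a random sequential order. Part (ii) shows that $o(\log d)$ rounds cannot guarantee any constant factor.

Part (iii) gives the factor $1+\varepsilon$ in $O(\varepsilon^{-1}\log(2/\varepsilon)\log d)$ expected rounds. It covers deterministic nearest rounding on an unclipped grid, with $\eta_{ij}=\Delta/2$. It also covers pruning at fixed magnitude thresholds.

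Any pivot-sum bound that holds for all orders, such as the incoherence bound of [5], also bounds $\bar\Phi$. Moreover, after a Haar-random rotation of $H$, every fixed order has the same expected pivot sum as a random order.

Pruning with a prescribed mask cardinality has no error bound $\eta_{ij}$ fixed in advance. For this problem we preserve the procedure itself. Divide the columns into groups of $q$ columns, order the groups, and let $U$ be upper triangular with positive diagonal. A *group-local policy* determines $Q_g$ from the current $V_g$, the block $U_{gg}$, and fixed data. The sequential procedure then performs
$$E_g=(V_g-Q_g)U_{gg}^{-1},\qquad V_h\leftarrow V_h-E_gU_{gh}\quad(h\text{ after }g).\tag{2}$$
With $U^\top U=H^{-1}$, this includes exact $r$-of-$q$ pruning [21, Definition 1.1], which removes in each row the $r$ positions with the smallest scores $V_{ij}^2/U_{jj}^2$ at group entry. It also includes SparseGPT's threshold rule on blocks of width $q$.

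Say that $U$ has *$T$ layers* if the groups form $T$ consecutive runs, with $U_{gh}=0$ for distinct groups in the same run. All policies in a layer can then be evaluated simultaneously. Let $\bar D_g$ be the average of $H[g\mid\text{groups after }g]$ over all group orders.

**Theorem 1.3 (Layered factors).** *Fix $q$, and let $q$ divide $d$. Given $H\succ0$ and $0<\varepsilon\le1/2$, a randomized algorithm finds a group order and a factor $\widetilde U$ with $T$ layers such that:*

*(i) $\widetilde H=(\widetilde U^\top\widetilde U)^{-1}$ always satisfies $(1-\varepsilon)\widetilde H\preceq H\preceq(1+\varepsilon)\widetilde H$;*

*(ii) $\mathbb E\,T=O_q(\varepsilon^{-3}\log^3d\,\log2\kappa)$;*

*(iii) $\mathbb E\,(\widetilde U_{gg}^\top\widetilde U_{gg})^{-1}\preceq(1+\varepsilon)\bar D_g$ for every group $g$.*

*For every $W$ and every group-local policy, the exact sequential output on $(W,\widetilde U)$ is obtained in $T$ rounds.*

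Part (i) preserves the loss of every possible output up to the factor $1\pm\varepsilon$. Part (iii) says that the new order is essentially no more expensive than a random one, pivot by pivot. Groups are moved whole, so undoing the permutation preserves the $r$-of-$q$ pattern. Section 7 bounds the work and depth, including the construction of $\widetilde U$.

### 1.2 Why few rounds suffice

Under a random order, the expected pivot depends only on how many columns remain, and it increases as they run out. Committing a small fraction of the remainder therefore changes the pivot sum only slightly. For the converse, we construct a Hessian whose pivots, after averaging over a block, are about $\pi^2/(4k)$ or more whenever $k$ columns remain. This holds for *every* choice of those columns, so a scheduler can exploit only the block sizes.

Biased errors need a different argument, because errors committed together may reinforce one another. We compare the loss of a random batch with its derivative in the sampling rate. Strong reinforcement would make that loss blow up at a slightly larger rate unless the individual pivots also grew. The resulting differential inequality charges all reinforcement to the pivots.

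For Theorem 1.3, we repeatedly select groups that are nearly orthogonal after the previous selections have been projected away. The interactions inside such a selection can be deleted at a small spectral cost. A matrix potential bounds the number of selections.

### 1.3 Relation to earlier work

Update (1) is the block form of Optimal Brain Surgeon [16]. Block feedback is also used in QuIP# [25]. Chee et al. [5] proved the pivot-sum formula and the optimality of sequential least-squares feedback in a fixed order; Lemma 2.2 is the block version of their argument. Chen et al. [7] identify GPTQ with Babai's algorithm [2]. Experiments in [14, 20] find limited gains from choosing the order carefully.

For Kronecker Hessians, antidiagonal schedules reduce $md$ sequential decisions to $O(m+d)$ stages [26, 6, 3]. Like the recursion of [21], they preserve a given trajectory and keep linearly many stages. We are not aware of an earlier polylogarithmic round bound that retains the guarantees above for general Hessians.

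Several ingredients are borrowed. Monotonicity under random conditioning underlies parallel sampling [1] and unmasking schedules for diffusion models [8]. The random shift in Section 3 is the classical randomized doubling strategy [10]. Approximate Cholesky factors with few levels are known for diagonally dominant matrices [19].

Our layer selection combines random pivoting [9] with a filter, as does [12], although the filter and the objective differ. It is also modeled on Luby's independent-set algorithm [22], and its norm estimate uses decoupling as in [4].

## 2 A geometric form of block compensation

Fix vectors $a_1,\dots,a_d\in\mathbb R^d$ with Gram matrix $H$. Let $P_S$ project onto the orthogonal complement of $\operatorname{span}\{a_j:j\in S\}$. Then $H[B\mid S]$ is the Gram matrix of $(P_Sa_j)_{j\in B}$. It decreases as $S$ grows. Being a Schur complement of a principal submatrix, it has its eigenvalues between the extreme eigenvalues of $H$.

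Given a schedule, let $M$ be block upper triangular with
$$M_{B_tB_t}=I,\qquad M_{B_tR_t}=-H_{B_tR_t}H_{R_tR_t}^{-1}.$$

**Lemma 2.1 (Loss decomposition).** *We have $MHM^\top=\operatorname{diag}_t\big(H[B_t\mid R_t]\big)$ and*
$$\mathcal L=\sum_t\sum_i\Big\|P_{R_t}\sum_{j\in B_t}Z_{ij}a_j\Big\|^2.\tag{3}$$

*Proof.* For $j\in B_t$, we have $\sum_kM_{jk}a_k=P_{R_t}a_j$. The corresponding vectors of later blocks lie in the span of $(a_k)_{k\in R_t}$, so different blocks are orthogonal. This proves the first identity. The updates give $W-Q=ZM$, which proves the second. $\square$

**Lemma 2.2 (Dithered loss).** *Fix a schedule and a block upper triangular $M'$ with identity diagonal blocks. Replace (1) by $V_{R_t}\leftarrow V_{R_t}-Z_{B_t}M'_{B_tR_t}$. Under dithered rounding,*
$$\mathbb E\,\mathcal L\ge m\Delta^2\,\Phi(H;\mathcal B)/12,$$
*with equality for $M'=M$.*

*Proof.* The values entering a round depend only on the offsets of earlier rounds. Hence all entries of $Z$ are independent and uniform on $[-\Delta/2,\Delta/2]$. Since $W-Q=ZM'$,
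$$\mathbb E\,\mathcal L=\frac{m\Delta^2}{12}\sum_t\sum_{j\in B_t}\Big\|a_j+\sum_{k\in R_t}M'_{jk}a_k\Big\|^2 .$$
Each summand is at least $H[j\mid R_t]$, and $M$ attains this value. $\square$

The next lemma applies to groups, and to single columns by taking $q=1$. Let $\psi_g(p)=\mathbb E\,H[g\mid S]$, where $S$ contains every other group independently with probability $p$.

**Lemma 2.3 (Geometric thinning).** *For $0<\delta<1$, $p_t=(1-\delta)^t$ and $0<c\le1$,*
$$\sum_{t\ge0}\delta p_t\,\psi_g(cp_t)\preceq\bar D_g/c .$$

*Proof.* Ordering the groups by independent uniform times shows that $\bar D_g=\int_0^1\psi_g(p)\,dp$. The function $\psi_g$ is nonincreasing in the semidefinite order. Its integral over $[cp_{t+1},cp_t]$ therefore dominates $c\delta p_t\psi_g(cp_t)$. Sum over $t$. $\square$

## 3 Geometric schedules preserve the pivot sum

*Proof of Theorem 1.2(i).* Draw a uniform column order and an independent uniform $u\in[0,1)$. Set $k_0=0$ and
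$$k_t=\min\{d,\lfloor\rho^{\,t-1+u}\rfloor\}\qquad(1\le t\le T).$$
Then $k_T=d$. Counting positions from the end of the order, make positions $k_{t-1}+1,\dots,k_t$ a block.

Let $f(k)=\mathbb E\,H[j\mid S]$ for a uniform pair with $|S|=k$ and $j\notin S$. This function is nonnegative and nonincreasing, so $f(k)=\sum_{n=1}^dc_n\mathbf 1[k<n]$ with $c_n\ge0$. In particular,
$$\bar\Phi=\sum_{k=0}^{d-1}f(k)=\sum_nc_nn.$$
Given $u$, the expected pivot sum of the schedule is
$$\sum_t(k_t-k_{t-1})f(k_{t-1})=\sum_nc_n\min\{k_t:k_t\ge n\}.$$
The first number $\rho^{\,t-1+u}$ that reaches $n$ equals $n\rho^{u'}$, where $u'$ is the fractional part of $u-\log_\rho n$. The corresponding $k_t$ lies between $n$ and $n\rho^{u'}$. Since $u'$ is uniform, the expected minimum is at most $n(\rho-1)/\ln\rho$. $\square$

For $T=\lceil\beta\ln d\rceil$ we have $\rho\to e^{1/\beta}$. This gives the upper bound in part (ii).

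## 4 A matching lower bound for every schedule

We use Gaussian vectors whose $i$th coordinate has variance $i^{-2}$. We first compute their distance to one random span, and then make the estimate uniform over all spans.

### 4.1 One random span

For $h\ge0$, let $\Lambda_h=\operatorname{diag}(i^{-2}\mathbf 1[i>h])_{i\le N}$. For $\Gamma\in\mathbb R^{N\times k}$, put $A=\Lambda_h^{1/2}\Gamma$. Let $\Pi$ project onto the column span of $A$, and define
$$\mathcal R_h(\Gamma)=\operatorname{tr}\big((I-\Pi)\Lambda_h\big).$$

**Lemma 4.1 (The residual of a Gaussian span).** *Let $\Gamma$ have independent standard Gaussian entries. As $k\to\infty$, uniformly over integers $N\ge k^2$ and $0\le h\le k^{0.9}$, with probability $1-O(k^{-2})$,*
$$A^\top A\succeq\frac{I}{196k},\qquad k\,\mathcal R_h(\Gamma)=\frac{\pi^2}{4}+o(1).\tag{4}$$

*Proof.* Let $\gamma_i\in\mathbb R^k$ be the rows of $\Gamma$. Write $K=A^\top A=\sum_{i>h}i^{-2}\gamma_i\gamma_i^\top$, and let $K_i$ omit term $i$.

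A $3k\times k$ Gaussian matrix has least singular value at least $\sqrt k/2$, except with probability $e^{-\Omega(k)}$ [11, Theorem II.13]. Apply this to the rows in $(k,4k]$ and to those in $(4k,7k]$. Each index is outside at least one of these ranges. Thus $K\succeq K_i\succeq I/(196k)$ for all $i>h$.

Put $s_i=\gamma_i^\top K_i^{-1}\gamma_i$ and $s=\operatorname{tr}K^{-1}\le196k^2$. The Sherman–Morrison formula gives
$$\Pi_{ii}=\frac{s_i}{i^2+s_i},\qquad i^{-2}(1-\Pi_{ii})=\frac{\Pi_{ii}}{s_i}.\tag{5}$$
The vector $\gamma_i$ is independent of $K_i$. When $\|K_i^{-1}\|\le196k$, we also have $\|K_i^{-1}\|_F\le196k^{3/2}$. Bernstein's inequality for Gaussian quadratic forms then gives $|s_i-\operatorname{tr}K_i^{-1}|\le k^{1.6}$, except with probability $e^{-\Omega(k^{0.2})}$.

The matrix $K_i^{-1}-K^{-1}$ has rank at most one and lies between $0$ and $K_i^{-1}$, so its trace is at most $196k$. A union bound now gives
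$$|s_i-s|\le2k^{1.6}\qquad(h<i\le k^2).\tag{6}$$

The sum $\sum_{i>k^2}i^{-2}\|\gamma_i\|^2$ has mean at most $1/k$ and variance $O(k^{-5})$. By Chebyshev's inequality it is at most $2/k$, except with probability $O(k^{-3})$. Since $\Pi_{ii}\le196k\,i^{-2}\|\gamma_i\|^2$ and $\operatorname{tr}\Pi=k$, it follows that
$$\sum_{h<i\le k^2}\Pi_{ii}=k+O(1).\tag{7}$$

For $0\le x\le200k^2$, comparison with an integral gives
$$\sum_{h<i\le k^2}\frac{x}{i^2+x}=\frac\pi2\sqrt x+O(h+1).$$
Each term is increasing in $x$. Equations (5)–(7) therefore force $s_i=(4/\pi^2+o(1))k^2$, uniformly over $h<i\le k^2$. Finally,
$$\mathcal R_h(\Gamma)=\sum_{h<i\le k^2}\frac{\Pi_{ii}}{s_i}+O(k^{-2})=\frac{\pi^2/4+o(1)}{k}.\qquad\square$$

### 4.2 All spans at once

Take $N=d^2$ and a standard Gaussian $\Gamma\in\mathbb R^{N\times d}$. Let $H=\Gamma^\top\Lambda_0\Gamma$, which is positive definite almost surely. Write $\Gamma_S$ for the columns in $S$, and set $k_*=\lceil\ln^4d\rceil$.

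**Lemma 4.2 (Uniform block costs).** *With probability $1-o(1)$, all disjoint $S,B$ with $k=|S|\ge k_*$ and $|B|\ge\sqrt k$ satisfy*
$$\sum_{j\in B}H[j\mid S]\ge\Big(\frac{\pi^2}4-o(1)\Big)\frac{|B|}{k},$$
*where the $o(1)$ term depends only on $d$.*

*Proof.* Put $h=\lfloor k^{0.9}\rfloor$. Deleting the first $h$ coordinates of all vectors can only decrease distances to spans. It suffices to bound the distances after this deletion.

For large $d$, the set of matrices satisfying (4) has Gaussian measure at least $1/2$. By Gaussian isoperimetry, $\Gamma_S$ lies within Frobenius distance $2\sqrt{k\ln d}$ of that set, except with probability $d^{-2k}$. There are at most $d^k$ choices of $S$. Thus, with probability $1-o(1)$, this holds for every $S$ with $|S|\ge k_*$.

Choose $\Gamma'$ satisfying (4) with $\|\Gamma_S-\Gamma'\|_F\le3\sqrt{k\ln d}$. Let $A,\Pi$ and $A',\Pi'$ be the matrices associated with $\Gamma_S$ and $\Gamma'$. Both projectors have rank $k$, so
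$$\|\Pi-\Pi'\|_F=\sqrt2\,\|(I-\Pi)\Pi'\|_F=\sqrt2\,\big\|(I-\Pi)(A'-A)(A')^{+}\big\|_F=O\big(h^{-1}k\sqrt{\ln d}\big).$$
Since $\|\Lambda_h\|_F\le h^{-3/2}$ and $\ln d\le k^{1/4}$, the two residuals differ by $O(k^{-9/8})$. Consequently $k\,\mathcal R_h(\Gamma_S)=\pi^2/4+o(1)$ for all these $S$.

Now condition on $\Gamma_S$, and suppose that $\mathcal R_h(\Gamma_S)\ge1/k$. For a fixed $B$ of size $b$, the sum of the truncated squared distances is a weighted sum of independent $\chi_1^2$ variables. Its mean is $\mu=b\,\mathcal R_h(\Gamma_S)$, and its weights lie in $[0,h^{-2}]$. By [18, Lemma 1], it falls below $(1-\zeta)\mu$ with probability at most $\exp(-\zeta^2\mu h^2/4)$.

For $\zeta=k^{-0.01}$ this probability is at most $\exp(-bk^{0.78}/8)$. There are at most $d^{k+b}$ pairs of these sizes, and $b\ge\sqrt k$ implies $(k+b)\ln d\le2bk^{0.75}$. A union bound over all pairs and sizes completes the proof. $\square$

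*Proof of Theorem 1.2(ii).* Suppose that Lemma 4.2 holds, and consider any $T$-round schedule. Splitting a block cannot increase its pivot sum. We may therefore split one block so that a suffix has exactly $k_*$ columns, and discard the cost of that suffix.

The other blocks correspond to suffix sizes $k_*=n_0\le n_1\le\dots\le n_T=d$. The block between $n_{t-1}$ and $n_t$ costs at least
$$\Big(\frac{\pi^2}4-o(1)\Big)\Big(\frac{n_t}{n_{t-1}}-1-k_*^{-1/2}\Big).$$
For a block of size at least $\sqrt{n_{t-1}}$ this follows from the lemma. For a smaller block the expression is negative. The arithmetic–geometric mean inequality gives
$$\Phi_T(H)\ge\Big(\frac{\pi^2}4-o(1)\Big)T\Big((d/k_*)^{1/T}-1-k_*^{-1/2}\Big)=\Big(\frac{\pi^2}4\beta(e^{1/\beta}-1)-o(1)\Big)\ln d .$$

On the other hand, $\mathcal R_0\le\pi^2/6$ always. Lemma 4.1 thus yields
$$\mathbb E\,\bar\Phi(H)=\sum_{k=0}^{d-1}\mathbb E\,\mathcal R_0(\Gamma_{\{1,\dots,k\}})=\Big(\frac{\pi^2}4+o(1)\Big)\ln d .$$
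For fixed $\zeta>0$, Markov's inequality gives $\bar\Phi\le(1+\zeta)\mathbb E\bar\Phi$ with probability at least $\zeta/(1+\zeta)$. For large $d$, some $H$ satisfies both estimates. Let $d\to\infty$ and then $\zeta\to0$. Lemma 2.2 extends the bound to arbitrary feedback coefficients. $\square$

## 5 Random batches control biased errors

Without dither, the cross terms in (3) need not vanish. The next lemma controls them for an arbitrary error vector. Put
$$J=\int_\delta^1\frac{1-s}{s^2}\,ds=\frac1\delta-1-\ln\frac1\delta>0 .$$

**Lemma 5.1 (The cost of a random batch).** *Fix a column set $R$ and real numbers $(z_j)_{j\in R}$. Let $S_s\subseteq R$ omit each index independently with probability $s$, and define*
$$\varphi(s)=\mathbb E\Big\|P_{S_s}\sum_{j\in R\setminus S_s}z_ja_j\Big\|^2,\qquad \nu(s)=\sum_{j\in R}z_j^2\,\mathbb E\,H[j\mid S_s\setminus\{j\}].$$
*Then*
$$\varphi(\delta)\le\frac1{J^2}\int_\delta^1\frac{(1-s)^2}{s^2}\,\nu(s)\,ds .\tag{8}$$

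*Proof.* Let $y=\sum_{j\in R}z_ja_j$ and $c(S)=\|P_Sy\|^2$. The projector annihilates the terms indexed by $S$, so $\varphi(s)=\mathbb E\,c(S_s)$. Thus $\varphi$ is a nondecreasing polynomial. We have
$$c(S)=\sum_{j\in R\setminus S}z_j\langle P_Sy,a_j\rangle .$$
For $j\in R\setminus S$, one Gram–Schmidt step gives
$$\langle P_Sy,a_j\rangle^2=H[j\mid S]\,\big(c(S)-c(S\cup\{j\})\big).$$
Apply Cauchy–Schwarz jointly over $S_s$ and $j$:
$$\varphi(s)^2\le\Big(\mathbb E\sum_{j\in R\setminus S_s}z_j^2H[j\mid S_s]\Big)\Big(\mathbb E\sum_{j\in R\setminus S_s}\big(c(S_s)-c(S_s\cup\{j\})\big)\Big).$$
The first factor is $s\nu(s)$. Differentiating the product measure, as in the Margulis–Russo formula, gives
$$\varphi'(s)=\sum_{j\in R}\mathbb E\big[c(S_s\setminus\{j\})-c(S_s\cup\{j\})\big].$$
The second factor is therefore $s\varphi'(s)$, and
$$\varphi(s)^2\le s^2\nu(s)\,\varphi'(s).\tag{9}$$

If $\varphi(\delta)=0$, there is nothing to prove. Otherwise $\varphi$ is positive on $[\delta,1]$, and so is $\nu$ by (9). Integration gives
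$$\frac1{\varphi(\delta)}\ge\int_\delta^1\frac{\varphi'(s)}{\varphi(s)^2}\,ds\ge\int_\delta^1\frac{ds}{s^2\nu(s)} .$$
A second application of Cauchy–Schwarz gives
$$J^2\le\int_\delta^1\frac{(1-s)^2}{s^2}\nu(s)\,ds\cdot\int_\delta^1\frac{ds}{s^2\nu(s)} .$$
The last two inequalities prove (8). $\square$

*Proof of Theorem 1.2(iii).* Fix a row $i$. Condition on the first $t$ rounds and on the proposals for round $t+1$. The proposed errors $z_j$, $j\in R_t$, are now fixed; here $R_0$ is the set of all columns. By (3), the expected contribution of this row and round is $\varphi(\delta)$. Write $\nu_t$ for the associated function in Lemma 5.1.

Replace $z_j^2$ by its upper bound $\eta_{ij}^2$. The resulting expression depends on the history only through $R_t$, which contains each column independently with probability $p_t=(1-\delta)^t$. For $s<1$, Lemma 2.3 gives
$$\sum_{t\ge0}\mathbb E\,\nu_t(s)\le\sum_j\eta_{ij}^2\sum_{t\ge0}p_t\,\psi_j\big((1-s)p_t\big)\le\frac1{\delta(1-s)}\sum_j\eta_{ij}^2\bar D_j .$$
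Substitution in (8) bounds the expected loss of the row by $(\delta J)^{-1}\sum_j\eta_{ij}^2\bar D_j$. Sum over the rows and use $\delta J=1-\delta-\delta\ln(1/\delta)$. The bound on the number of rounds is a union bound over the columns. $\square$

## 6 Layered factors for structured pruning

We construct the layers from last to first. Let $k$ be the least power of two with $k\ge\max\{2,\log_2d\}$. For symmetric $Y$ of order at most $d$, define $\|Y\|_{(k)}=(\operatorname{tr}Y^k)^{1/k}$. Then $\|Y\|\le\|Y\|_{(k)}\le2\|Y\|$. Set
$$\theta=\frac{\varepsilon^2}{2^{14}qk}.$$

We use the following form of the matrix Chernoff bound [24, Theorem 5.1.1]. If the $X_i$ are independent positive semidefinite matrices of order at most $d$, with $\|X_i\|\le L$, then
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+L\ln d .\tag{10}$$

### 6.1 Selecting one layer

Consider at most $d/q$ matrices $O_g\in\mathbb R^{d\times q}$ with orthonormal columns, and put $\Pi_g=O_gO_g^\top$. For a set $S$ of groups, let $O_S$ be their concatenation, and let $Y_S=O_S^\top O_S-I$.

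**Lemma 6.1 (A nearly orthogonal sample).** *Suppose $p_g\ge0$ and $\sum_gp_g\Pi_g\preceq\theta I$. One can sample a set $S^*$ such that $\|Y_{S^*}\|\le\varepsilon$ always, and $\Pr[g\in S^*]\ge p_g/2$ for every $g$.*

*Proof.* Mark each group independently with probability $p_g\le\theta$. Define its *load* by
$$\ell_g=\sum_{h\ne g,\ h\text{ marked}}\|O_g^\top O_h\|_F^2 .$$
Then $\mathbb E\ell_g\le\operatorname{tr}(\Pi_g\sum_hp_h\Pi_h)\le q\theta$. Let $S$ consist of the marked groups with load at most $b=4q\theta$. Return $S^*=S$ if $\|Y_S\|_{(k)}\le\varepsilon$, and return the empty set otherwise.

We first bound $\mathbb E\|Y_S\|^2$. Fix a bipartition $(\mathcal I,\mathcal J)$ of the groups. Let $\mathcal J'$ be the marked groups of $\mathcal J$. Let $\mathcal I'$ be the marked groups of $\mathcal I$ with $\|O_g^\top O_{\mathcal J'}\|_F^2\le b$. Then $O_{S\cap\mathcal I}^\top O_{S\cap\mathcal J}$ is a submatrix of $C=O_{\mathcal I'}^\top O_{\mathcal J'}$.

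Given $\mathcal J'$, the matrix $C^\top C=\sum_{g\in\mathcal I'}O_{\mathcal J'}^\top\Pi_gO_{\mathcal J'}$ is a sum of independent terms of norm at most $b$. Its mean has norm at most $\theta\|O_{\mathcal J'}\|^2$. Apply (10) to this sum, and then to $\|O_{\mathcal J'}\|^2=\|\sum_{h\in\mathcal J'}\Pi_h\|$:
$$\mathbb E\|C\|^2\le2\theta(2\theta+\ln d)+b\ln d\le10q\theta k .$$
The matrix $Y_S$ has zero diagonal blocks. It is therefore four times the average, over uniform bipartitions, of the matrices $O_{S\cap\mathcal I}^\top O_{S\cap\mathcal J}$ padded with zeros. By convexity,
$$\mathbb E\|Y_S\|^2\le160q\theta k.\tag{11}$$

Now fix $g$, and let $S^0$ be the set obtained in place of $S$ when the mark of $g$ is suppressed. Estimate (11) also applies to $S^0$. By Markov's inequality, the events $\ell_g\le b$ and $\|Y_{S^0}\|\le\varepsilon/4$ each have probability at least $3/4$. Both depend only on the other marks.

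With probability at least $p_g/2$, both events hold and $g$ is marked. In that case $g\in S$ and $S\setminus\{g\}\subseteq S^0$. Hence $\|Y_S\|\le\varepsilon/4+\sqrt b\le\varepsilon/2$, and the test accepts $S$. $\square$

### 6.2 Exhausting a set of groups

Suppose that some groups have already been placed at the end of the order. For each group $g$ in a given unplaced set, let $A_g$ contain its vectors after the placed vectors have been projected away. Let $O_g$ be an orthonormal basis of its column span, and define
$$K_g=A_g^\top A_g,\qquad F=\sum_g(\det K_g)\,\Pi_g=\sum_gA_g\operatorname{adj}(K_g)A_g^\top .$$
Apply Lemma 6.1 with $p_g=\theta\det K_g/\|F\|_{(k)}$. Place the selected groups as a new layer in front of those already placed, and repeat.

**Lemma 6.2 (Number of layers).** *The set is exhausted after $O_q(\varepsilon^{-2}\log^2d\,\log2\kappa)$ iterations in expectation.*

*Proof.* The probabilities are unchanged by scaling $H$, so assume $I\preceq H\preceq\kappa I$. Then $I\preceq K_g\preceq\kappa I$, and $F\preceq\kappa^{q-1}\sum_gA_gA_g^\top\preceq\kappa^qI$. The potential $\operatorname{tr}F^k$ is therefore at most $d\kappa^{qk}$. It is at least $1$ while any group remains.

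Let $\Pi$ project onto the sum of the selected subspaces, and put $P=I-\Pi$. A surviving group has new vectors $PA_g$ and a new Gram matrix $K_g'\preceq K_g$. Write $K_g'=K_g^{1/2}CK_g^{1/2}$ with $0\prec C\preceq I$. Since $\operatorname{adj}C\preceq I$,
$$\operatorname{adj}K_g'=(\det K_g)\,K_g^{-1/2}(\operatorname{adj}C)K_g^{-1/2}\preceq\operatorname{adj}K_g .$$
The new matrix $F'$ thus satisfies $0\preceq F'\preceq PFP$. Eigenvalue monotonicity, followed by Jensen's inequality in an eigenbasis of $PFP$ on the range of $P$, gives
$$\operatorname{tr}(F')^k\le\operatorname{tr}(PFP)^k\le\operatorname{tr}(PF^k)=\operatorname{tr}F^k-\operatorname{tr}(\Pi F^k).$$

Near-orthogonality implies $\sum_{g\in S^*}\Pi_g\preceq(1+\varepsilon)\Pi$. Consequently
$$\mathbb E\,\Pi\succeq\frac13\sum_gp_g\Pi_g=\frac{\theta F}{3\|F\|_{(k)}} .$$
The power-mean inequality gives $\operatorname{tr}F^{k+1}\ge d^{-1/k}\|F\|_{(k)}\operatorname{tr}F^k$, and $d^{-1/k}\ge1/2$. Therefore
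$$\mathbb E\operatorname{tr}(F')^k\le(1-\theta/6)\operatorname{tr}F^k .$$
A group remains after $t$ iterations with probability at most $\min\{1,d\kappa^{qk}(1-\theta/6)^t\}$. The sum of these bounds is $O(\theta^{-1}(\ln d+qk\ln\kappa))$. $\square$

### 6.3 Assembling the factor

*Proof of Theorem 1.3.* First divide the groups into consecutive *segments*. Each group not yet assigned joins the next segment independently with probability $\delta=\varepsilon/(1+\varepsilon)$. The expected number of segments is $O(\varepsilon^{-1}\log d)$.

Process the segments from last to first, dividing each into layers as in Section 6.2. Lemma 6.2 holds for every choice of segments, which proves part (ii).

Let $(B_1,\dots,B_T)$ be the resulting schedule. Let $M$ be its matrix from Section 2, and put $\Sigma=MHM^\top$. Let $\widehat\Sigma$ retain only the $q\times q$ diagonal blocks of $\Sigma$. By Lemma 2.1, $\Sigma$ is block diagonal over the layers. Within each layer, Lemma 6.1 applies, so
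$$(1-\varepsilon)\widehat\Sigma\preceq\Sigma\preceq(1+\varepsilon)\widehat\Sigma .\tag{12}$$

Let $C$ be the upper Cholesky factor with $C^\top C=\widehat\Sigma^{-1}$, and set $\widetilde U=CM$. This matrix is upper triangular with positive diagonal. It has $T$ layers, because $C$ is block diagonal over the groups and $M_{B_tB_t}=I$. Since
$$H=M^{-1}\Sigma M^{-\top},\qquad\widetilde H=M^{-1}\widehat\Sigma M^{-\top},$$
inequality (12) proves part (i).

For a group $g$ in layer $t$,
$$(\widetilde U_{gg}^\top\widetilde U_{gg})^{-1}=H[g\mid R_t]\preceq H[g\mid\text{later segments}].$$
With $p_n=(1-\delta)^n$, the expectation of the last matrix is $\sum_{n\ge0}\delta p_n\psi_g((1-\delta)p_n)$. Lemma 2.3 bounds it by $\bar D_g/(1-\delta)=(1+\varepsilon)\bar D_g$, proving part (iii).

Finally, update (2) with the factor $\widetilde U$ changes no other group in the same layer. Evaluating all policies of a layer together therefore gives each one exactly its sequential input. $\square$

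## 7 Work, depth, and implicit Hessians

We count real arithmetic operations, comparisons, square roots and uniform random draws in a parallel machine. Constants may depend on the dimensions and the schedule parameters. Policy evaluation is charged separately. For fixed $r$-of-$q$ pruning, it takes constant depth per round and $O(md)$ total work.

Fix $\tau>\omega$; by [23], every $\tau>9/4$ qualifies. Matrices of order $d$ can be multiplied with $O(d^\tau)$ work and $O(\log d)$ depth. The Las Vegas algorithm of Kaltofen and Pan [17] inverts a nonsingular real matrix with $O(d^\tau\log d)$ work and $O(\log^2d)$ depth.

**Corollary 7.1 (Parallel execution).** *Let $m=O(d)$. Apart from policy evaluation, the schedules of Theorem 1.2(i) and (iii) cost $O(d^\tau\log d)$ expected work and $O(\log^2d)$ expected depth per round.*

*For fixed $q$ and $\varepsilon$ and $\kappa=d^{O(1)}$, the factor of Theorem 1.3 and the exact $r$-of-$q$ output on $(W,\widetilde U)$ can be computed with $d^\tau\log^{O(1)}d$ expected work and $\log^{O(1)}d$ expected depth.*

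*Proof.* Update (1) uses one inversion and two products.

An iteration in Section 6.2 needs only the Gram matrix $K$ of the projected vectors, which is a Schur complement of $H$. The matrices $O_g^\top O_h$ are obtained by normalizing $K$ with the Cholesky factors of its diagonal blocks. Also,
$$\operatorname{tr}F^k=\operatorname{tr}\big(\operatorname{diag}_g(\operatorname{adj}K_g)\,K\big)^k.$$
Both norms $\|\cdot\|_{(k)}$ thus require $\log_2k$ matrix squarings and scalar square roots. Each iteration, including its block row of $M$, fits within the stated cost of a round. Executing a layer takes one further product. Lemma 6.2 and the bound on the number of segments finish the proof. $\square$

The usual damping $H=XX^\top+\lambda I$, with $\lambda$ equal to one percent of the mean diagonal of $XX^\top$, gives $\kappa\le100d+1$. It therefore meets the hypothesis of the corollary.

Theorem 1.2(iii) needs no factorization, and it tolerates inexact compensation. It applies even when the Hessian is too large to store.

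**Corollary 7.2 (Access through products).** *Suppose that $H\succ0$ is available through matrix–vector products, and that an upper bound $\kappa$ on its condition number is known. For $0<\varepsilon\le1/2$, one row can be rounded to $\Delta\mathbb Z^d$ with expected loss at most $(1+\varepsilon)\Delta^2\bar\Phi(H)/4$. The expected number of products is*
$$O\big(\varepsilon^{-1}\log(2/\varepsilon)\,\sqrt\kappa\,\log d\,\log(d\kappa/\varepsilon)\big).$$

*Proof.* Let $S$ be the committed columns and $R$ the remaining ones. By the orthogonality in Lemma 2.1, the exact current values satisfy
$$(V_R-W_R)H_{RR}=(W_S-Q_S)H_{SR}.$$
Maintain a solution with Euclidean error at most $\varepsilon\Delta/16$, and propose its nearest grid point. Then $|Z_{1j}|\le(1+\varepsilon/8)\Delta/2$.

By (1), one round moves the exact solution by at most $\kappa\sqrt d\,\Delta$. Conjugate gradients, started from the previous approximation, restores the accuracy with $O(\sqrt\kappa\log(d\kappa/\varepsilon))$ products. Apply Theorem 1.2(iii), choosing $\delta=\Theta(\varepsilon/\log(2/\varepsilon))$ so that its factor is at most $1+\varepsilon/2$. $\square$

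## 8 The role of the prescribed order

Two obstacles explain the form of the results. The first concerns the original trajectory.

**Proposition 8.1 (Exact pruning is P-hard).** *Fix $1\le r<q$. Given $(W,U)$, computing one mask bit of exact $r$-of-$q$ pruning is P-hard under logspace reductions. This holds for one row, with $|W_{1j}|\le4$ and $\kappa\le81/49$.*

*Proof.* Evaluating a topologically ordered NOR circuit with fan-in and fan-out at most two is P-complete [15]. Represent a true input by a gate with no predecessors, and a false input by the NOR of one such gate.

Give each gate a group containing a signal of weight $1$, a reference of weight $33/32$, $r-1$ zeros and $q-r-1$ fours. Let $U=I+N$, where $N$ has entry $-1/16$ from the signal of each gate to the signals of its successors. All other entries of $N$ vanish.

We claim that a signal is removed, with error $1$, exactly when its gate is true. Assume this for the earlier gates. The current signal equals $1+n/16$, where $n\le2$ counts its true predecessors. The rule removes the zeros and the smaller of the signal and the reference. Thus it removes the signal exactly when $n=0$, and the error is then $1$. A retained signal has error zero, and no other column transmits an error. This proves the claim.

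Every row and column of $N$ has absolute sum at most $1/8$. Hence $\|N\|\le1/8$, and $H=(U^\top U)^{-1}$ has condition number at most $(9/7)^2$. $\square$

The second obstacle concerns the benchmark.

**Proposition 8.2 (The best order can need many rounds).** *There is a Hessian with $\kappa\le16d^4$ for which one sequential order has pivot sum $d$, while $\Phi_T(H)\ge d^3/(3T^3)$ for every $T$.*

*Proof.* Let $a_j=\sum_{i\le j}(j-i+1)\mathbf e_i$, where the $\mathbf e_i$ are the standard basis vectors. The matrix of these vectors is the square of the triangular all-ones matrix. Its norm is at most $d^2$ and its inverse has norm at most $4$, which bounds $\kappa$. In the order $d,d-1,\dots,1$, every pivot equals $1$.

Read any $T$-round schedule backwards. The largest index seen rises from $0$ to $d$, so some block raises it by $n\ge d/T$, say to $j$. The vectors of all later blocks are supported on the first $j-n$ coordinates. The pivot of $j$ is therefore at least $1^2+\dots+n^2\ge n^3/3$. $\square$

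Matching the best order within a constant factor can thus require $\Omega(d^{2/3})$ rounds.

Three limits remain. The lower bound in Theorem 1.2 concerns linear feedback with dithered scalar rounding; it is not a depth lower bound for arbitrary algorithms. The rounding guarantees require an unclipped grid or a stated bound on the errors. Finally, Theorem 1.3 gives an exact pruning trajectory for a reordered, nearby Hessian. It does not assert that this trajectory has the same mask or loss as the original one.
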